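# A Geometric $L_1$ Adaptive Attitude Controller with Global Exponential Input-to-State Stability for Every Constant Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider attitude tracking on $SO(3)$ for a quadrotor with an unknown constant inertia, an off-center payload and an external disturbance. Attitude and angular velocity are measured exactly, and the moment is unconstrained. The geometric $L_1$ controller of Kotaru, Edmonson and Sreenath has a local bound on its prediction errors, and that bound presupposes bounds on a state- and input-dependent uncertainty. We redesign the controller with event-triggered parameter estimates and prove exponential input-to-state stability of the *tracking* errors from every initial attitude and angular velocity. The result holds for every stable, strictly proper filter. It needs no excitation and no known bound on the parameters or the disturbance. Its input is the part of the external disturbance that the filter leaves uncancelled, and the residual term vanishes if the adaptation gain is left uncapped. For bounded references and disturbances, the moment is bounded if the gain is capped or the parameters lie in a known bounded set. For such data, reducing the adaptation transient to order $\varepsilon$ takes $O(\log(1/\varepsilon))$ updates on a fixed time interval. We show that this order is optimal among deterministic controllers whose feedback gain between updates stays bounded.

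## I. Introduction

Geometric controllers describe the attitude of a quadrotor by its rotation matrix, which makes large-angle maneuvers possible without coordinate singularities [14]. They rely on a model of the vehicle. A payload can change the inertia several times over and add a gravity moment, and wind adds a torque that is hard to model at all.

Kotaru, Edmonson and Sreenath [12] addressed this with an $L_1$ adaptive controller on $SO(3)$. Their Theorem 1 states that, for a restricted set of initial conditions, the errors between the vehicle and a predictor are exponentially input-to-state stable (e-ISS). The proof gives a residual of order $\Gamma^{-1/2}$, where $\Gamma$ is the adaptation gain. It assumes that a lumped uncertainty and its derivative are bounded, although this uncertainty contains the state and the control input. The theorem does not bound the error from the desired trajectory. Our aim is a global tracking theorem with no assumption on closed-loop signals.

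### A. Related Work

Closed-loop guarantees in $L_1$ theory require the filter to satisfy a small-gain condition involving the size of the uncertainty [6]. The closest such guarantee for geometric control is $\mathcal L_1$Quad [21], which also covers translation. It keeps the state in a tube, given restricted initial errors, an uncertainty with bounded derivatives, a large enough bandwidth and a small enough sampling time. The recent geometric adaptive design [2], for uncertain rotors, is also local.

Hybrid feedback gives global exponential attitude tracking when the inertia is known [13]. Adaptive internal models give asymptotic tracking with unknown inertia and sinusoidal disturbances [4].

In general adaptive control, event-triggered identification gives exponential regulation of undisturbed plants under a parameter-observability condition [8]. Exponential bounds with a linear noise gain are known for discrete-time linear plants with parameters in a known compact set [16]. The controllers of [9], [10] need no bounds on parameters or disturbances, and reach an assigned positive residual by raising a feedback gain.

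Our design borrows the following ideas.

- The reference velocity comes from [19], and the hysteresis from [15].
- Fast $L_1$ adaptation is replaced by a linear filter, in the spirit of [18]. The unknown inertia is carried through this filter as in [4] and in the swapping lemma [7].
- Estimates are held between events, as in [8], and a model is selected by its fit, as in supervisory control [17].
- Data are stored by convex combination, as in bounding-ellipsoid identification [5] and ellipsoidal rounding [11]. Keeping only new directions and counting them by a determinant appears in [1], [20].

### B. Challenges

Without excitation the inertia cannot be identified, so the tracking bound must hold while the estimate is wrong. Without prior bounds the estimate may be nearly singular, and a small error in predicted momentum may then hide a large error in velocity. In addition, many updates can occur in quick succession, and their effects must not accumulate.

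### C. Contribution

Relative to the work above, the contributions are as follows.

1. We prove a global e-ISS estimate for the tracking errors, for every constant inertia and every stable, strictly proper filter (Theorem 1). The rate is assigned by the designer. The gain is explicit and depends only on the true inertia.
2. The $\Gamma^{-1/2}$ residual can be removed. For bounded references and disturbances, the mean update rate remains finite. If a bounded parameter set is also known, the moment bound and a tolerated input delay are independent of $\Gamma$ (Theorem 1 and Corollary 1).
3. For deterministic controllers with bounded feedback gain between updates, we show that $\Theta(\log(1/\varepsilon))$ updates are necessary and sufficient for accuracy of order $\varepsilon$ on a constant-acceleration maneuver, against disturbances whose running integral is at most $\varepsilon$ (Theorem 2).

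These results concern a new controller. Remark 1 shows that the controller of [12] is not stable for every inertia.

### D. Organization

Section II recalls the attitude dynamics, and Section III describes the uncertainty. Section IV gives the controller and the main theorem. Section V treats particular disturbances, input delay and the number of updates. Section VI concludes. Proofs are in the appendices.

## II. Attitude Dynamics on $SO(3)$ Revisited

### A. Dynamics Model

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $|y|_H=(y^THy)^{1/2}$. The extreme eigenvalues of a symmetric matrix are $\lambda_m$ and $\lambda_M$, and $r^\times y=r\times y$. The zero-state response of a transfer function $F(s)$ to a signal $f$ is $F[f]$. All quantities are nondimensional.

The *true model* is

$$
\dot R=R\Omega^\times,\qquad 
\bar J\dot\Omega=M-\Omega\times\bar J\Omega+\bar\ell\times R^Te_3+\theta_e . \tag{1}
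$$

Here $R\in SO(3)$ is the attitude, $\Omega$ the body angular velocity, $M$ the control moment and $\theta_e$ the external disturbance. A payload of mass $m_a$ at body position $r$ gives $\bar\ell=m_agr$, as in the simulations of [12].

**Assumption 1.** The inertia $\bar J=\bar J^T\succ0$ and the vector $\bar\ell$ are constant and unknown. The signal $\theta_e(t)$ is measurable and locally bounded. The desired attitude $R_d$ is $C^2$, with $\dot R_d=R_d\Omega_d^\times$. The current values of $R,\Omega,R_d,\Omega_d,\dot\Omega_d$ are available.

### B. Tracking Errors

The angular velocity error is $e_\Omega=\Omega-R^TR_d\Omega_d$. The attitude error is a rotation vector $\vartheta$ with

$$
\exp(\vartheta^\times)=R_d^TR .
$$

Choose $|\vartheta(0)|\le\pi$ and continue $\vartheta$ continuously, except for the *reset*

$$
\vartheta\leftarrow-\vartheta/3\qquad\text{when }|\vartheta|=3\pi/2. \tag{2}
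$$

Both values describe the same rotation. The errors of [12], [14] satisfy $|e_R|=|\sin|\vartheta||\le|\vartheta|$ and $\Psi=1-\cos|\vartheta|\le|\vartheta|^2/2$, so a bound on $\vartheta$ bounds both.

## III. Effects of Unknown Inertia and Disturbances

Let $p\in\mathbb R^9$ list a symmetric matrix $J(p)$ and a vector $\ell(p)$, in coordinates such that $|p|^2=\|J(p)\|_F^2+|\ell(p)|^2$. The true value is $\bar p$. Define the known $3\times9$ matrices $L(r)$ and $G$ by

$$
L(r)p=J(p)r,\qquad Gp=\Omega\times J(p)\Omega-\ell(p)\times R^Te_3 .
$$

Then (1) reads $(L(\dot\Omega)+G)\bar p=M+\theta_e$.

Let $C(s)$ be a stable, strictly proper, scalar rational filter. The signal

$$
Y_C=(sC)[L(\Omega-\Omega(0))]+C[G]
$$

is computable without differentiating $\Omega$, and

$$
C[\theta_e]=Y_C\bar p-C[M]. \tag{3}
$$

If $\bar p$ were known, $C[\theta_e]$ could therefore be cancelled exactly. With a wrong inertia, the estimate (3) contains the motion of the vehicle and closes an additional feedback loop. The next remark shows that such a loop can be destabilizing.

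**Remark 1.** Consider the controller of [12] at hover, with no disturbance or payload moment. Take nominal inertia $I$, true inertia $jI$, $C=a/(s+a)$, and any positive gains $\hat k_R,\tilde k_R,\tilde k_\Omega,c,\Gamma$, with the projection inactive near zero. Let $\alpha$ and $\hat\alpha$ be the small angles of the vehicle and the predictor about one axis. Linearizing [12, (34), (35), (37)] gives

$$
\begin{aligned}
js^2\alpha&=-\hat k_R\hat\alpha+\tilde k_R(\hat\alpha-\alpha)-\tilde k_\Omega s\alpha-C\hat\theta,\\
A_1\hat\alpha&=(1-C)\hat\theta=-A_2(\hat\alpha-\alpha),
\end{aligned}
$$

where $A_1=s^2+\tilde k_\Omega s+\hat k_R$ and $A_2=\Gamma(s+c)/(s+a)$. Elimination yields $js^3+Q(s)=0$, with

$$
Q=\tilde k_\Omega s^2+\frac{s(\hat k_RA_2+\tilde k_RA_1)+aA_1A_2}{A_1+A_2}.
$$

The function $Q$ is analytic at zero, and $Q(0)>0$. Put $s=j^{-1/3}\zeta$ and let $j\to\infty$. By Rouché's theorem, one root $\zeta$ tends to $Q(0)^{1/3}e^{i\pi/3}$. Thus, for any fixed tuning, hover is unstable for all sufficiently large $j$.

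## IV. Geometric $L_1$ Adaptation for Global Attitude Tracking

The design parameters are a feedback gain $k>0$, a rate $\beta\in(0,k/2]$, an initial weight $h\in(0,1]$, and a cap $\Gamma\in[1,\infty]$ on the adaptation gain, with $1/\infty=0$. We also fix a nominal value $p_0$ and a closed convex set $\mathcal P\ni\bar p$ of diameter $D\in[0,\infty]$. The choice $\mathcal P=\mathbb R^9$ uses no prior information.

### A. Reference Model

The *reference model* generates the angular velocity $\Omega_r$ that the vehicle should follow:

$$
\dot v=-2k(v+k\vartheta),\quad v(0)=0,\qquad \Omega_r=R^TR_d\Omega_d+v . \tag{4}
$$

The signal $\Omega_r$ is continuous across resets. Its derivative $\dot\Omega_r=-\Omega^\times R^TR_d\Omega_d+R^TR_d\dot\Omega_d+\dot v$ is known.

### B. Velocity and Prediction Errors

Define

$$
\sigma=\Omega-\Omega_r=e_\Omega-v,\qquad Y_r=L(\dot\Omega_r-k\sigma)+G,\qquad \Phi=Y_r-Y_C .
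$$

With $u=M-C[M]$, introduce the filters

$$
\dot\phi=-k\phi+\Phi,\qquad \dot u_f=-ku_f+u,\qquad \phi(0)=0,\quad u_f(0)=0,
$$

and set

$$
z=\begin{bmatrix}\phi+L(\sigma)&-u_f\end{bmatrix}\in\mathbb R^{3\times10},\qquad 
\xi(p)=\begin{bmatrix}p\\1\end{bmatrix},\qquad \bar\xi=\xi(\bar p).
$$

Appendix B shows that

$$
w:=z\bar\xi=e^{-kt}\bar Je_\Omega(0)+d,\qquad \boxed{\,d:=\frac{1-C(s)}{s+k}[\theta_e].\,} \tag{5}
$$

The signal $d$ depends on neither the state nor the unknown parameters.

Given an estimate $\hat p$ with $\hat J=J(\hat p)\succ0$, the prediction of $\sigma$ is

$$
x=\hat J^{-1}(u_f-\phi\hat p).
$$

The prediction error then satisfies

$$
\hat J(\sigma-x)=z\,\xi(\hat p). \tag{6}
$$

### C. Adaptation Law

The law stores a $10\times10$ matrix $S$ and a scalar $b$, initially $S=h^2I$ and $b=1$. Throughout, $H=S+\Gamma^{-1}I$, so $H^{-1}$ acts as an adaptation gain capped at $\Gamma$.

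An *update* occurs at $t=0$ and whenever one of the following conditions holds. The conditions are processed in order, after any reset (2).

- **(U1)** If $t$ is a positive multiple of $T=\ln2/(2\beta)$, set $S\leftarrow S/2$.
- **(U2)** If $\|zH^{-1/2}\|\ge7$, set $S\leftarrow0.9\,S+0.1\,z^Tz$.
- **(U3)** If $\|\Phi\|\ge b$, set $b\leftarrow2\|\Phi\|$.

At the end of an update, compute

$$
q(H)=\inf_{p\in\mathcal P,\ J(p)\succ0}\frac{|\xi(p)|_H}{\lambda_m(J(p))},
$$

and let $\hat p$ be the point nearest to $p_0$ in

$$
\mathcal A(H)=\{p\in\mathcal P:\ |\xi(p)|_H\le2q(H)\,\lambda_m(J(p))\}. \tag{7}
$$

The values $S,b,\hat p$ are held until the next update.

Since $|\xi(p)|\ge\lambda_m(J(p))$, we have $q(H)\ge\lambda_m(H)^{1/2}>0$, so $\mathcal A(H)$ is nonempty. It is closed and convex because $\lambda_m$ is continuous and concave. Each of its points has $J(p)\succ0$. Hence $\hat p$ is uniquely defined and $\hat J\succ0$.

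Dividing by $\lambda_m(J(p))$ scores a model by its error in velocity. This removes the need for a known lower bound on the inertia.

### D. Attitude Tracking Control

Let $\operatorname{sat}_U$ be the projection onto the ball of radius $U$ about the origin, equal to the identity when $U=\infty$. The control moment is

$$
\boxed{
\begin{aligned}
M&=Y_r\hat p-\big(Y_C\hat p-C[M]\big)+\nu,\\
\nu&=-\operatorname{sat}_{2bD}(\kappa x),\qquad \kappa=b\,|\xi(\hat p)|\,\lambda_m(H)^{-1/2}.
\end{aligned}} \tag{8}
$$

The first term is the geometric tracking law for the estimated model. The second cancels the filtered disturbance estimate. The third removes the offset in $x$ caused by a change of $\hat p$. There is no algebraic loop because $C$ is strictly proper.

To state the result, put

$$
j=\lambda_m(\bar J),\qquad \gamma=\sqrt{\lambda_M(\bar J)/j}\;\,(2+26/j),
$$

$$
\rho(t)=e^{-\beta t}\big(h|\bar\xi|+|\bar Je_\Omega(0)|\big)+\frac{|\bar\xi|}{\sqrt\Gamma}+\sup_{0\le t'\le t}e^{-\beta(t-t')}|d(t')| . \tag{9}
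$$

**Theorem 1.** *Let Assumption 1 hold. Apply the moment (8) and the adaptation law of Section IV-C, with*

*(i) any stable, strictly proper rational filter $C(s)$,*

*(ii) any $k>0$, $\beta\in(0,k/2]$, $h\in(0,1]$, $\Gamma\in[1,\infty]$ and closed convex $\mathcal P\ni\bar p$, and*

*(iii) any initial condition $(R(0),\Omega(0))\in SO(3)\times\mathbb R^3$.*

*Then the solution exists for all $t\ge0$, with finitely many updates and resets on each bounded interval, and the following hold.*

*(a) The tracking and prediction errors are globally e-ISS, in the sense that for all $t\ge0$,*

$$
k|\vartheta(t)|+|e_\Omega(t)|\le4k|\vartheta(0)|e^{-\beta t}+17\gamma\rho(t),\qquad |\sigma(t)-x(t)|\le\frac{20\rho(t)}{j}. \tag{10}
$$

*(b) Between consecutive updates $t_i$ and $t_{i+1}$, the term $\nu$ is an open-loop signal determined at $t_i$, and $\int_{t_i}^{t_{i+1}}|\nu|\,dt\le2\gamma\lambda_M(\hat J)\rho(t_i)$.*

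*(c) If $\Omega_d$, $\dot\Omega_d$ and $d$ are bounded, the number of updates in $[0,t]$ is at most*

$$
32\beta t+10\log_2\frac1{h^2+\Gamma^{-1}}+c_1, \tag{11}
$$

*where $c_1$ is independent of $t$, $h$ and $\Gamma$.*

*(d) If $C[\theta_e]$ is bounded as well, then $M$ is bounded provided that $\Gamma<\infty$ or $D<\infty$. When $D<\infty$, the bound is independent of $h$ and $\Gamma$.*

*Proof.* See Appendix C. ∎

**Remark 2.** With known parameters, that is, $\mathcal P=\{\bar p\}$, the same architecture gives exactly $\bar J\sigma=e^{-kt}\bar Je_\Omega(0)+d$. The input in (10) is thus the momentum error that the chosen filter would leave with a perfect model. The term $h|\bar\xi|$ plays the role of the initial estimation error in [12]. Convergence of $\hat p$ is neither needed nor claimed.

## V. Performance and Cost of the Adaptation

### A. Constant and Time-Varying Disturbances

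Take the filter $C=a/(s+a)$ of [12], with any $a>0$. Then $d=\frac{s}{(s+a)(s+k)}[\theta_e]$. The impulse response of $1/((s+a)(s+k))$ is nonnegative, is at most $te^{-\min(a,k)t}$, and has integral $1/(ak)$. For Lipschitz $\theta_e$, it follows that

$$
|d(t)|\le|\theta_e(0)|\,te^{-\min(a,k)t}+\frac{\sup|\dot\theta_e|}{ak}.
$$

*Case I: Constant disturbance.* Choose $\beta<a$ and $\Gamma=\infty$. Then (10) gives convergence to zero at rate $\beta$, for every payload, desired trajectory and initial state.

*Case II: Time-varying disturbance.* For Lipschitz $\theta_e$ and $\Gamma=\infty$, the ultimate bound in (10) is $17\gamma\sup|\dot\theta_e|/(ak)$. If $\theta_e$ is only bounded and measurable, then $|d|\le2\sup|\theta_e|/a$, because $1/(s+a)$ and $s/(s+k)$ have peak gains $1/a$ and $2$. The ultimate error can therefore be made arbitrarily small without a derivative bound.

### B. Input Delay

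**Corollary 1.** *In Theorem 1, let $D<\infty$ and let $\Omega_d,\dot\Omega_d,\theta_e$ be bounded. Suppose the vehicle receives $M(t-\tau)$, where $\tau$ is unknown and $M=0$ at negative times. There are $\tau^*>0$ and $c_2$ such that, for $0\le\tau\le\tau^*$, the solution is global, $M$ is bounded, and (10) holds with $\rho+c_2\tau$ in place of $\rho$. These constants may depend on the initial angular velocity and the other data, but not on $h$ or $\Gamma$.*

*Proof.* See Appendix D. ∎

### C. Number of Updates

Small errors can also be obtained by high-gain feedback, so a lower bound on the number of updates must limit the gain. For $\varepsilon\in(0,1]$, define a *test* to be the system (1) on $[0,1]$ with

$$
\bar J=jI,\quad j\in[1,2],\quad \bar\ell=0,\quad R(0)=R_d(0)=I,\quad \Omega(0)=0,\quad \Omega_d(t)=te_1,
$$

and a bounded measurable disturbance satisfying $|\int_0^t\theta_e|\le\varepsilon$ for all $t$.

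We consider deterministic causal controllers that also mark certain times as updates. In every test, the closed loop is required to have a solution with bounded moment, unique on each interval $[0,t]\subset[0,1]$.

Such a controller has *accuracy* $K\varepsilon$ if $|\Omega-\Omega_d|\le K\varepsilon$ in every test. It has *gain $\Lambda$ between updates* if the following holds. Whenever two tests have the same angular velocity on $[0,t']$ and neither has an update in $[t',t'')$, their moments satisfy

$$
|M-M'|\le\Lambda\sup_{[t',t'']}|\Omega-\Omega'|\qquad\text{on }[t',t'').
$$

No restriction is placed on what the controller does at an update.

**Theorem 2.** *Let $K,\Lambda\ge1$. Every such controller with accuracy $K\varepsilon$ and gain $\Lambda$ between updates makes, in some test, at least*

$$
\left\lfloor\frac{\log\big(1/(2K\Lambda\varepsilon)\big)}{\log(50K)}\right\rfloor \tag{12}
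$$

*updates. Conversely, fix $C,k,\beta$ and take $\mathcal P=\{(jI,0):1\le j\le2\}$, $h=\varepsilon$ and $\Gamma=\infty$. For all small $\varepsilon$, the controller (8) has accuracy $K\varepsilon$ and gain $\Lambda$ between updates, with $K,\Lambda$ independent of $\varepsilon$. It makes at most $20\log_2(1/\varepsilon)+O(1)$ updates.*

*Proof.* See Appendix D. ∎

In particular, a controller with no updates needs $\Lambda>1/(100K^2\varepsilon)$. Logarithmically many updates take the place of a feedback gain of order $1/\varepsilon$.

## VI. Conclusion

We have given a geometric $L_1$ controller whose tracking errors are globally e-ISS for every constant inertia and every stable, strictly proper filter, without excitation or prior bounds. Its number of updates has the optimal order in the accuracy, in the sense of Theorem 2.

The results have several limits. We have not proved a uniform moment bound when $\Gamma=\infty$ and $\mathcal P$ is unbounded. The moment can jump at updates and resets, and the term $\nu$ bypasses the filter. The constants are conservative. Sensor noise, actuator limits, translational motion and experimental validation are left for future work.

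## Appendix A: Mathematical Background

The exponential map is a local diffeomorphism for $|\vartheta|<2\pi$. Since $\frac d{dt}(R_d^TR)=R_d^TR\,e_\Omega^\times$, the standard formula for the derivative of the logarithm [3] gives

$$
\dot\vartheta=Be_\Omega,\qquad 
B=I+\tfrac12\vartheta^\times+\Big(1-\tfrac{|\vartheta|}2\cot\tfrac{|\vartheta|}2\Big)\frac{(\vartheta^\times)^2}{|\vartheta|^2},
$$

with $B=I$ at $\vartheta=0$. The matrix $B$ fixes $\vartheta$. On the orthogonal plane it acts as multiplication by the complex number $\frac{|\vartheta|}2(\cot\frac{|\vartheta|}2+i)$. Hence, for $|\vartheta|\le3\pi/2$,

$$
B^T\vartheta=\vartheta,\qquad v\cdot Bv\le|v|^2,\qquad \|B\|\le\frac{3\pi/4}{\sin(3\pi/4)}<\frac{10}3 . \tag{13}
$$

**Lemma 1.** *Let $g$ be continuous and nondecreasing, and let $f$ be absolutely continuous between isolated jumps. Suppose that $f(0)\le g(0)$, that $\dot f\le0$ almost everywhere on $\{f>g\}$, and that $f^+\le\max(f^-,g)$ at jumps. Then $f\le g$.*

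*Proof.* On a jump-free interval where $f>g$, the difference $f-g$ is nonincreasing. It therefore cannot become positive between jumps. By hypothesis, it cannot do so at a jump. ∎

**Lemma 2.** *Let $H\succ0$ be $10\times10$, let $\|zH^{-1/2}\|\ge7$, and let $H^+\succeq0.9H+0.1z^Tz$. Then $\det H^+\ge2\det H$ and $\|z(H^+)^{-1/2}\|\le\sqrt{10}$.*

*Proof.* We have

$$
\frac{\det H^+}{\det H}\ge0.9^{10}\det\Big(I+\tfrac19H^{-1/2}z^TzH^{-1/2}\Big)\ge0.9^{10}\Big(1+\tfrac{49}9\Big)>2 .
$$

The second claim follows from $z^Tz\preceq10H^+$. ∎

## Appendix B: Error Dynamics

By (1) and the definition of $Y_r$, we have $\bar J(\dot\sigma+k\sigma)=M+\theta_e-Y_r\bar p$. Substituting $M=u+C[M]$ and (3) gives

$$
\bar J(\dot\sigma+k\sigma)=u-\Phi\bar p+(1-C)[\theta_e]. \tag{14}
$$

Thus $w=\phi\bar p+\bar J\sigma-u_f$ satisfies $\dot w+kw=(1-C)[\theta_e]$ and $w(0)=\bar Je_\Omega(0)$. This proves (5).

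The law (8) is equivalent to $u=\Phi\hat p+\nu$. Put $y=\sigma-\bar J^{-1}w$. This signal is continuous across updates and resets, and (14) gives

$$
\bar J(\dot y+ky)=\Phi(\hat p-\bar p)+\nu,\qquad y(0)=0. \tag{15}
$$

Between updates, differentiating $\hat Jx=u_f-\phi\hat p$ gives

$$
\hat J(\dot x+kx)=\nu=-\operatorname{sat}_{2bD}(\kappa x). \tag{16}
$$

Finally, (3) and (8) give

$$
M=Y_r\bar p-C[\theta_e]+\Phi(\hat p-\bar p)+\nu . \tag{17}
$$

## Appendix C: Lyapunov Analysis

**Proof of Theorem 1.** Between updates and resets, the closed loop is a differential equation that is measurable in time and locally Lipschitz in the state. Once an instant has been processed, Lemma 2 and the rules give

$$
\|zH^{-1/2}\|<7,\qquad \|\Phi\|<b,\qquad |\vartheta|<3\pi/2. \tag{18}
$$

The next event therefore occurs strictly later. We obtain a solution on a maximal interval $[0,t^*)$, with finitely many events on each compact subinterval, and (18) holds along it. Steps 1–3 are carried out on this interval. Note that $e^{\beta t}\rho(t)$ is positive, continuous and nondecreasing, and that $|w|\le\rho$.

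*Step 1: Prediction error.* Let $V=\bar\xi^TS\bar\xi$, which starts at $h^2|\bar\xi|^2$. Rule (U1) halves $V$. Rule (U2) replaces it by $0.9V+0.1|w|^2\le\max(V,|w|^2)$. An interval $(t',t]$ contains at least $(t-t')/T-1$ halvings, and $2^{-1/T}=e^{-2\beta}$. Hence

$$
V(t)\le2\max\Big\{e^{-2\beta t}h^2|\bar\xi|^2,\ \sup_{t'\le t}e^{-2\beta(t-t')}|w(t')|^2\Big\}.
$$

Adding $|\bar\xi|^2/\Gamma$ and using (5) and (9), we get

$$
|\bar\xi|_H\le\sqrt2\,\rho . \tag{19}
$$

Since $\bar p\in\mathcal P$, this implies $q(H)\le\sqrt2\rho/j$. By (6), (7) and (18),

$$
|\sigma-x|\le\frac{7|\xi(\hat p)|_H}{\lambda_m(\hat J)}\le14q(H)\le\frac{20\rho}j .
$$

This is the second estimate in (10). It also gives $|y-x|\le21\rho/j$.

*Step 2: Velocity error.* We have $\bar p-\hat p=[\,I\ \ {-\hat p}\,]\bar\xi$ and $\|[\,I\ \ {-\hat p}\,]\|=|\xi(\hat p)|$. Using (18) and (19), we obtain the two bounds

$$
|\Phi(\hat p-\bar p)|\le b|\xi(\hat p)||\bar\xi|\le\kappa|\bar\xi|_H\le\sqrt2\kappa\rho,\qquad |\Phi(\hat p-\bar p)|\le bD. \tag{20}
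$$

Suppose that $|y|\ge(2+25/j)\rho$. There are two cases.

- If the saturation is inactive, then $y\cdot\nu=-\kappa\,y\cdot x\le-\kappa|y|(|y|-21\rho/j)\le-2\kappa\rho|y|$.
- If it is active, then $\nu=-2bD\,x/|x|$. Since $|y-x|\le\frac{21}{25}|y|$, the angle between $x$ and $y$ is acute, with sine at most $21/25$. Its cosine exceeds $1/2$, so $y\cdot\nu\le-bD|y|$.

In both cases, (15) and (20) give $\frac d{dt}|y|_{\bar J}\le-k|y|_{\bar J}$. Apply Lemma 1 with

$$
f=e^{\beta t}|y|_{\bar J},\qquad g=\lambda_M(\bar J)^{1/2}(2+25/j)\,e^{\beta t}\rho .
$$

It yields $|y|\le(\lambda_M(\bar J)/j)^{1/2}(2+25/j)\rho$. Therefore

$$
|\sigma|\le\gamma\rho,\qquad |x|\le2\gamma\rho . \tag{21}
$$

These bounds do not involve the number of updates.

*Step 3: Attitude error.* Define $W\ge0$ by $W^2=k^2|\vartheta|^2+|v+k\vartheta|^2$. Between resets, (4), (13) and $e_\Omega=v+\sigma$ give

$$
\begin{aligned}
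\tfrac12\tfrac d{dt}W^2
&=k^2\vartheta\cdot(v+\sigma)-2k|v+k\vartheta|^2+k(v+k\vartheta)\cdot B(v+\sigma)\\
&\le-2k|v+k\vartheta|^2+k|v|^2+2k^2\vartheta\cdot v+k\big(k|\vartheta|+\tfrac{10}3|v+k\vartheta|\big)|\sigma|\\
&\le-kW^2+\tfrac72kW|\sigma| .
\end{aligned}
$$

Thus $\dot W\le-\beta W$ whenever $W>7|\sigma|$.

At a reset, $\vartheta$ changes from $\frac{3\pi}2\mathbf n$ to $-\frac\pi2\mathbf n$ for a unit vector $\mathbf n$, and

$$
(W^+)^2-(W^-)^2=-4\pi k(\pi k+v\cdot\mathbf n).
$$

Since $|\vartheta|$ reaches $3\pi/2$ from below, (13) gives $e_\Omega\cdot\mathbf n\ge0$. Hence $v\cdot\mathbf n\ge-|\sigma|$, and $W^+\le W^-$ if $|\sigma|\le\pi k$.

Suppose instead that $|\sigma|>\pi k$. Equation (4) and $|\vartheta|\le3\pi/2$ imply $|v|\le3\pi k/2$ at all times. Thus

$$
(W^+)^2\le(\pi k/2)^2+(2\pi k)^2<9|\sigma|^2 .
$$

In either case $W^+\le\max(W^-,3|\sigma|)$. Lemma 1, with $f=e^{\beta t}W$ and $g=W(0)+7\gamma e^{\beta t}\rho$, now gives

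$$
W\le\sqrt2\,k|\vartheta(0)|e^{-\beta t}+7\gamma\rho .
$$

Finally,

$$
k|\vartheta|+|e_\Omega|\le2k|\vartheta|+|v+k\vartheta|+|\sigma|\le\sqrt5\,W+\gamma\rho .
$$

Since $\sqrt{10}<4$ and $7\sqrt5+1<17$, this proves (10) on $[0,t^*)$.

*Step 4: Counting updates and continuing the solution.* Suppose that $\Omega_d,\dot\Omega_d,d$ are bounded on $[0,t^*)$. This is automatic if $t^*<\infty$. By (21) and the bounds on $v$ and $\vartheta$, the signals $\Omega$ and $\dot\Omega_r$ are bounded. Since $C$ and $sC$ are stable and proper, $Y_r$, $\Phi$ and $\phi$ are bounded. So is $u_f=\phi\bar p+\bar J\sigma-w$.

Write $\|\Phi\|\le\bar\Phi$ and $\|z\|\le\bar z$. Because $h\le1\le\Gamma$, these bounds can be chosen independently of $h$ and $\Gamma$. The update rules then give $H\preceq(2+\bar z^2)I$ and $b\le\bar b:=\max(1,2\bar\Phi)$.

Let $N_1,N_2,N_3$ count the applications of (U1), (U2), (U3) in $[0,t]$. Then $N_1\le t/T$ and $N_3\le\log_2\bar b$. Rule (U1) divides $\det H$ by at most $2^{10}$, while (U2) at least doubles it by Lemma 2. Hence

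$$
2^{N_2-10N_1}(h^2+\Gamma^{-1})^{10}\le(2+\bar z^2)^{10}.
$$

The number of updates is therefore at most

$$
1+\frac{11t}T+10\log_2\frac{2+\bar z^2}{h^2+\Gamma^{-1}}+\log_2\bar b .
$$

Since $11/T<32\beta$, this is (11). Also, $\frac d{dt}|\vartheta|\le|e_\Omega|$, so consecutive resets are at least $\pi/\sup|e_\Omega|$ apart.

If $t^*<\infty$, there are thus finitely many events in $[0,t^*)$. After the last one, $\hat p$ and $\kappa$ are constant, so $u=\Phi\hat p+\nu$ is bounded. The filter generating $C[M]$ is a linear system driven by $u$, and its state is bounded on a finite interval. All states and their derivatives are then bounded, so the solution extends to $t^*$ and beyond. This contradicts maximality. Hence $t^*=\infty$, and (a) and (c) are proved.

*Step 5: Control moment.* Equation (16) is autonomous, with coefficients fixed at the last update. So $\nu$ is open loop between updates. While $x\ne0$,

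$$
\frac d{dt}|x|_{\hat J}\le-\frac{|x||\nu|}{|x|_{\hat J}}\le-\frac{|\nu|}{\lambda_M(\hat J)^{1/2}} .
$$

Integrating and using (21) proves (b).

If $D<\infty$, then (17) gives

$$
|M|\le|Y_r\bar p|+|C[\theta_e]|+3\bar bD, \tag{22}
$$

which is bounded independently of $h$ and $\Gamma$.

If $\Gamma<\infty$, then $H$ stays in the compact set $\Gamma^{-1}I\preceq H\preceq(2+\bar z^2)I$. For each $H_1$ in this set, choose $p_1\in\mathcal P$ with

$$
|\xi(p_1)|_{H_1}\le\tfrac32q(H_1)\lambda_m(J(p_1)).
$$

If $\frac34H_1\preceq H\preceq\frac43H_1$, both the norm and $q$ change by a factor of at most $\sqrt{4/3}$, so $p_1\in\mathcal A(H)$. Finitely many such neighborhoods cover the compact set. Thus $\mathcal A(H)$ always meets a fixed finite set, and its nearest point $\hat p$ to $p_0$ is bounded. It follows that $\kappa$ and $\nu$ are bounded, and so is $M$ by (17). This proves (d). ∎

## Appendix D: Input Delay and Number of Updates

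**Proof of Corollary 1.** The delay adds the disturbance $\theta'(t)=M(t-\tau)-M(t)$, whose integral from $0$ to $t$ is $-\int_{t-\tau}^tM$. The transfer functions $s(1-C)/(s+k)$ and $sC$ are stable and proper. The contributions of $\theta'$ to $d$ and to $C[\theta_e]$ are therefore continuous, start at zero, and are at most $c_3\tau\sup_{[0,t]}|M|$, where $c_3$ depends only on $C$ and $k$.

The estimates of Appendix C are causal and hold along the delayed solution, which exists locally by the method of steps. As long as both contributions are at most one, Step 4 and (22) give $|M|\le\bar M$, with $\bar M>0$ independent of $h,\Gamma,\tau$.

Set $c_2=c_3\bar M$ and $\tau^*=1/(2c_2)$. For $\tau\le\tau^*$, the contributions are at most $c_2\tau\le1/2$, so they never reach one. Step 4 then shows that the solution is global, and (10) holds with $\rho+c_2\tau$. ∎

**Proof of Theorem 2.** *Lower bound.* Let $n$ be the number in (12), and assume $n\ge1$. Put

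$$
A=50K,\qquad t_i=2K\varepsilon A^i,\qquad \eta_i=\frac{\varepsilon}{4t_i}.
$$

Then $t_n\le1/\Lambda\le1$ and $\sum_i\eta_i<1$. With $\Theta(t)=\int_0^t\theta_e$, every test satisfies

$$
j\Omega(t)=\int_0^tM+\Theta(t). \tag{23}
$$

Accuracy gives $|\Omega|\le3t_i/2$ on $[0,t_i]$ and $|\Omega(t_i)|\ge t_i/2$.

We construct tests $(j_i,\Theta_i)$, starting from $(1,0)$. Test $i$ will have $\Theta_i=0$ on $[t_i,1]$ and an update in each interval $[t_l,t_{l+1})$ with $l<i$.

Given test $i<n$, with signals $\Omega$ and $M$, define a continuous function $\Delta_i$ as follows. It equals $\eta_i\Omega$ on $[0,t_i]$, is affine on $[t_i,t_{i+1}]$, and is zero on $[t_{i+1},1]$. The *alternative* is $(j_i+\eta_i,\Theta_i+\Delta_i)$. Test $i+1$ will be either test $i$ or its alternative.

We first check that the alternative is a test. Its inertia lies in $[1,2]$. Its disturbance is bounded, because each $\Delta_r$ is Lipschitz. Its disturbance integral is a sum of some of the $\Delta_r$, $r\le i$. Each satisfies $|\Delta_r|\le3\varepsilon/8$ everywhere, and $|\Delta_r|\le(3\varepsilon/8)A^{l-r}$ on $[0,t_l]$ for $l\le r$. On $[t_{l-1},t_l]$, with $t_{-1}=0$, only indices $r\ge l-1$ contribute. The sum is therefore at most

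$$
\frac{3\varepsilon}8\Big(1+\frac A{A-1}\Big)<\varepsilon .
$$

Let $\Omega'$ and $M'$ be the signals of the alternative. By (23), causality and uniqueness, $\Omega'=\Omega$ on $[0,t_i]$, and the two tests have the same updates before $t_i$.

Suppose that neither has an update in $[t_i,t_{i+1})$. Both disturbance integrals vanish at $t_{i+1}$, so (23) gives

$$
\eta_i\Omega'(t_{i+1})=j_i(\Omega-\Omega')(t_{i+1})+\int_{t_i}^{t_{i+1}}(M'-M).
$$

The left side has norm at least $\eta_it_{i+1}/2=A\varepsilon/8>6K\varepsilon$. Since $|\Omega-\Omega'|\le2K\varepsilon$, the right side has norm at most $4K\varepsilon+2K\varepsilon\Lambda t_{i+1}\le6K\varepsilon$. This is a contradiction.

One of the two tests thus has an update in $[t_i,t_{i+1})$, and we take it as test $i+1$. Test $n$ has at least $n$ updates.

*Upper bound.* In every test, $d=\frac{s(1-C)}{s+k}[\Theta]=O(\varepsilon)$, so $\rho=O(\varepsilon)$ uniformly. Since $|\Omega-\Omega_d|\le|e_\Omega|+|\vartheta||\Omega_d|$, estimate (10) gives accuracy $K\varepsilon$. It also rules out resets for small $\varepsilon$. Estimate (11) gives the stated count.

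Consider two tests that agree on $[0,t']$ and have no update in $[t',t'')$. By Theorem 1(b), they share $\hat p$ and $\nu$ on $[0,t'')$. On that interval,

$$
M-M'=(1-C)^{-1}[(\Phi-\Phi')\hat p].
$$

The filter $(1-C)^{-1}$ is proper, so it has finite peak gain on $[0,1]$, and $\hat p$ lies in the bounded set $\mathcal P$. In the absence of resets, $R$, $\vartheta$, $v$ and hence $\Phi$ depend Lipschitz continuously on the uniformly bounded history of $\Omega$, in the supremum norm. All these constants are independent of $\varepsilon$, which gives the required $\Lambda$. ∎

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[2] A. Ali, A. Alharbat, C. Gabellieri, and A. Franchi, "Geometric adaptive control of fully actuated multirotors with uncertain rotor configurations and aerodynamics," arXiv:2612.03851, 2026.

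[3] F. Bullo and R. M. Murray, "Proportional derivative (PD) control on the Euclidean group," in *European Control Conference*, 1995.

[4] Z. Chen and J. Huang, "Attitude tracking and disturbance rejection of rigid spacecraft by adaptive control," *IEEE Trans. Automatic Control*, vol. 54, no. 3, 2009.

[5] S. Dasgupta and Y.-F. Huang, "Asymptotically convergent modified recursive least-squares with data-dependent updating and forgetting factor for systems with bounded noise," *IEEE Trans. Information Theory*, vol. 33, no. 3, 1987.

[6] N. Hovakimyan and C. Cao, *$\mathcal L_1$ Adaptive Control Theory: Guaranteed Robustness with Fast Adaptation*. SIAM, 2010.

[7] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[8] I. Karafyllis and M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, Part I: Design," arXiv:1609.03016, 2016.

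[9] I. Karafyllis and M. Krstic, "Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties," arXiv:2311.07938, 2023.

[10] I. Karafyllis and M. Krstic, "DADS under unknown input coefficients," arXiv:2510.04117, 2025.

[11] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Mathematics of Operations Research*, vol. 21, no. 2, 1996.

[12] P. Kotaru, R. Edmonson, and K. Sreenath, "Geometric $L_1$ adaptive attitude control for a quadrotor unmanned aerial vehicle," arXiv:1910.07730, 2019.

[13] T. Lee, "Global exponential attitude tracking controls on SO(3)," *IEEE Trans. Automatic Control*, vol. 60, no. 10, 2015.

[14] T. Lee, M. Leok, and N. H. McClamroch, "Geometric tracking control of a quadrotor UAV on SE(3)," in *IEEE Conference on Decision and Control*, 2010.

[15] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Automatic Control*, vol. 56, no. 11, 2011.

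[16] D. E. Miller and M. T. Shahab, "Classical pole placement adaptive control revisited: Linear-like convolution bounds and exponential stability," *Mathematics of Control, Signals, and Systems*, vol. 30, 2018.

[17] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part 1: Exact matching," *IEEE Trans. Automatic Control*, vol. 41, no. 10, 1996.

[18] R. Ortega and E. Panteley, "Adaptation is unnecessary in $L_1$-'adaptive' control," arXiv:1409.2389, 2014.

[19] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *International Journal of Robotics Research*, vol. 6, no. 3, 1987.

[20] D. P. Woodruff and T. Yasuda, "High-dimensional geometric streaming in polynomial space," in *IEEE Symposium on Foundations of Computer Science*, 2022.

[21] Z. Wu, S. Cheng, P. Zhao, A. Gahlawat, K. A. Ackerman, A. Lakshmanan, C. Yang, J. Yu, and N. Hovakimyan, "$\mathcal L_1$Quad: $\mathcal L_1$ adaptive augmentation of geometric control for agile quadrotors with performance guarantees," arXiv:2302.07208, 2023.
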